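\documentclass[twoside]{article}
\usepackage{amsfonts,amsmath,amsthm}

\newtheorem{thm}{Theorem}

\begin{document}

\title{A short proof of the characterization of the domain of attraction
of a linearly stable fixed point of an analytic discrete dynamical system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let an analytic self-map of a domain $\Omega\subset\mathbb{R}^{n}$ have a fixed
point at which the linearization has spectral radius less than one. A theorem
of Kaslik, Balint, Grigis and Balint identifies the domain of attraction with
the natural domain of analyticity, within $\Omega$, of a Lyapunov function. We
give a short proof, in which one geometric series shows that this function is
analytic near the fixed point and all the other assertions follow from that
fact.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb{R}^{n}$ be a domain and $f:\Omega\rightarrow\Omega$ a
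real analytic map. This note concerns the discrete dynamical system
\begin{equation}\label{sys}
x_{k+1}=f(x_{k})\qquad k=0,1,2,\dots
\end{equation}
and one of its fixed points, which after a translation is the origin. We write
$f^{k}$ for the $k$-th iterate of $f$, $\partial_{0}f$ for its Jacobian matrix
at $0$, and $r(\cdot)$ for the spectral radius. The symbol $\|\cdot\|$ stands
for the Euclidean norm on $\mathbb{R}^{n}$ or $\mathbb{C}^{n}$, and for the
associated operator norm.

The origin is \emph{stable} if for each $\varepsilon>0$ all orbits starting
close enough to $0$ stay at distance less than $\varepsilon$ from $0$. Its
\emph{domain of attraction} is
\begin{equation}
DA(0)=\{x\in\Omega : f^{k}(x)\rightarrow0 \textrm{ as } k\rightarrow\infty\}.
\end{equation}
It is \emph{asymptotically stable} if it is stable and $DA(0)$ is a
neighbourhood of $0$.

The description of $DA(0)$ by a functional equation is a discrete form of
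Zubov's method \cite{OShea}. Kaslik, Balint, Birauas and Balint \cite{KBBB}
characterized $DA(0)$ as the natural domain of analyticity of the function
$V(x)=\sum_{k\geq0}\|f^{k}(x)\|^{2}$ when $\|\partial_{0}f\|<1$. Kaslik,
Balint, Grigis and Balint \cite{KBGB} weakened the hypothesis to
$r(\partial_{0}f)<1$. They quote asymptotic stability, estimate the orbits by
variation of constants and the discrete Gronwall inequality, and then treat the
boundary by a further estimate. In both papers the analyticity of $V$ is
asserted without an argument. A counterpart for differentiable maps is due to
Giesl \cite{Giesl}. For continuous maps, with local exponential stability as a
hypothesis, Serry et al.\ \cite{Serry} prove openness, finiteness, continuity,
growth at the boundary and uniqueness one after another.

Here the order is reversed. We define $V$ on all of $\Omega$, allowing the
value $+\infty$, and first prove that it is analytic near $0$. This is the only
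step that needs an estimate, and the estimate involves a single iterate of $f$.
Stability, openness, analyticity on $DA(0)$ and growth at the boundary are then
read off from $V$. No stability theorem, Gronwall inequality, adapted norm or
auxiliary Lyapunov function is used.

What we offer is this arrangement; the ingredients are known. The series $V$
and the idea of the uniqueness argument come from \cite{KBBB,KBGB}. The partial
sums of $V$ and the passage to a contracting iterate occur in
\cite[Section 3]{BKBG}, where the theorem is quoted and they serve to
approximate $DA(0)$; see also the finite-step Lyapunov functions of
\cite{GGLW}. The description of $DA(0)$ as the set where such a series is
finite appears in \cite[Theorem 2]{Serry}. Proving real analyticity by uniform
convergence on a complex neighbourhood is a classical device.

Besides the elementary properties of analytic functions, the proof uses two
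textbook facts.
\begin{itemize}
\item[(F1)] If a square matrix $A$ has $r(A)<1$, then $A^{k}\rightarrow0$
\cite[Theorem 5.6.12]{HJ}.
\item[(F2)] A uniform limit of holomorphic functions on an open subset of
$\mathbb{C}^{n}$ is holomorphic \cite[Section 2.2]{Hormander}.
\end{itemize}

\section{The result}

The statement below is the theorem of \cite{KBGB}, with two conventions made
explicit: solutions are continuous at $0$, and boundary points are taken in
$\Omega$. The proof in \cite{KBGB} uses both, and Example 2 shows that the
theorem is false without either. The growth as $\|x\|\rightarrow\infty$ was
added to the statement in \cite{BKBG}.

\begin{thm}
Let $\Omega\subset\mathbb{R}^{n}$ be a domain containing $0$, and let
$f:\Omega\rightarrow\Omega$ be real analytic, with $f(0)=0$ and
$r(\partial_{0}f)<1$. Then:
\begin{itemize}
\item[(a)] The origin is asymptotically stable and $DA(0)$ is open.
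\item[(b)] The problem
\begin{equation}\label{eqV}
V(f(x))-V(x)=-\|x\|^{2},\qquad V(0)=0
\end{equation}
has exactly one solution $V:DA(0)\rightarrow\mathbb{R}$ which is continuous at
$0$. This solution is analytic on $DA(0)$ and positive except at $0$.
\item[(c)] $V(x)\rightarrow+\infty$ when $x\in DA(0)$ tends to a boundary point
$x^{0}\in\Omega$ of $DA(0)$, and also when $\|x\|\rightarrow\infty$.
\end{itemize}
Thus $DA(0)$ is the natural domain of analyticity of $V$ in $\Omega$: the
function is analytic on $DA(0)$ and cannot be continued, even continuously, to
any boundary point lying in $\Omega$.
\end{thm}

\begin{proof}
For $x\in\Omega$ put
\[
S_{k}(x)=\sum_{i=0}^{k-1}\|f^{i}(x)\|^{2},\qquad
V(x)=\sum_{i=0}^{\infty}\|f^{i}(x)\|^{2}\in[0,+\infty].
\]
Each $S_{k}$ is analytic on $\Omega$, and
\begin{equation}\label{split}
V=S_{k}+V\circ f^{k}\qquad k=1,2,\dots
\end{equation}

\medskip\noindent\emph{Near the origin.}
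Let $A=\partial_{0}f$, and use (F1) to fix $p\geq1$ with $\|A^{p}\|<\frac12$.
The Taylor series of $f^{p}$ and $S_{p}$ at $0$ extend them to holomorphic maps
$F(z)=A^{p}z+O(\|z\|^{2})$ and $S(z)=O(\|z\|^{2})$ near $0\in\mathbb{C}^{n}$.
Hence, on a small enough open ball $B\subset\mathbb{C}^{n}$ centred at $0$,
\begin{equation}\label{est}
\|F(z)\|\leq\tfrac12\|z\|,\qquad |S(z)|\leq\|z\|,
\end{equation}
and $F=f^{p}$, $S=S_{p}$ on $U=B\cap\mathbb{R}^{n}\subset\Omega$. So $F$ maps
$B$ into itself and $|S(F^{j}(z))|\leq2^{-j}\|z\|$. By (F2), the sum
$\sum_{j\geq0}S\circ F^{j}$ is holomorphic on $B$. On $U$ this sum is the
series for $V$, with its terms grouped $p$ at a time. Therefore $V$ is finite
and analytic on $U$.

\medskip\noindent\emph{On the whole domain.}
If $V(x)<\infty$, then $f^{k}(x)\rightarrow0$. Conversely, if
$f^{k}(x)\rightarrow0$, then some $f^{k}$ maps $x$, and hence a neighbourhood
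of $x$, into $U$. By (\ref{split}), $V$ is finite and analytic on that
neighbourhood. Thus
\[
DA(0)=\{x\in\Omega : V(x)<\infty\},
\]
this set is open, and $V$ is analytic on it. The origin is stable because
$\|f^{k}(x)\|^{2}\leq V(x)$ for all $k$, and $V(x)\rightarrow V(0)=0$ as
$x\rightarrow0$. This proves (a).

Identity (\ref{split}) with $k=1$ shows that $V$ solves (\ref{eqV}). The bound
$V(x)\geq\|x\|^{2}$ gives positivity and the growth as
$\|x\|\rightarrow\infty$. If $W$ solves (\ref{eqV}) on $DA(0)$ and is
continuous at $0$, then summing along an orbit gives
$W(x)=S_{k}(x)+W(f^{k}(x))\rightarrow V(x)$, so $W=V$. This proves (b).

Finally, a boundary point $x^{0}\in\Omega$ lies outside the open set $DA(0)$,
so $V(x^{0})=+\infty$. Since $V\geq S_{k}$ and $S_{k}$ is continuous,
\[
\liminf_{x\rightarrow x^{0}}V(x)\geq\sup_{k}S_{k}(x^{0})=V(x^{0})=+\infty,
\]
which completes the proof of (c).
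\end{proof}

\section{Examples}

The following examples illustrate the proof and the statement. The proof does
not depend on them.

\subsubsection*{Example 1}

The first system considered in \cite{KBGB} is given by $f(x,y)=(xy+y,\,y^{3})$
on $\mathbb{R}^{2}$. Here $\|A\|=1$ and $A^{2}=0$, so we may take $p=2$. Then
\[
F(x,y)=\bigl(y^{3}(1+y+xy),\,y^{9}\bigr),\qquad
S(x,y)=x^{2}+y^{2}+y^{2}(1+x)^{2}+y^{6}.
\]
For $z=(x,y)\in\mathbb{C}^{2}$ with $\|z\|<\frac15$ we have
$\|F(z)\|\leq2\|z\|^{3}$ and $|S(z)|\leq3\|z\|^{2}$, so (\ref{est}) holds on
this ball.

The bound $\|A^{k}\|\leq c\,r(A)^{k}$ used in \cite{KBGB} fails for this
system, since $r(A)=0$ and $A\neq0$. There $r(A)$ has to be replaced by a
slightly larger number. The proof above needs no such bound.

\subsubsection*{Example 2}

Let $\Omega=(-1,1)$ and $f(x)=x/2$. Then $DA(0)=\Omega$ and
$V(x)=\frac43x^{2}$. This function is bounded and continues analytically past
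$\pm1$, so (c) and the last assertion of the theorem do not extend to boundary
points outside $\Omega$. Adding $1$ to $V$ at every $x\neq0$ gives a second
solution of (\ref{eqV}), so continuity at $0$ cannot be dropped from (b).

\end{document}
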